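# STABILITY AND THE INDEX FOR THE SEMI-AFFINE VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero topological index is sufficient, but not necessary, for the stability of a semi-affine variational inequality. This paper identifies stability properties that are equivalent to it, with no assumption on the matrix. For a semialgebraic constraint set, a bounded component of the solution set has nonzero index if and only if solutions near it can be continued along every small path of data. If the set also contains no line, this holds if and only if the component survives all small perturbations of the matrix and the vector in every convex reformulation with three redundant variables and bounded fibres, whatever the dimension. For an arbitrary closed convex set in $R^n$, a global characterization is obtained with $2n+2$ redundant variables. A linear complementarity problem shows that redundant variables are needed.

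*Key words and phrases.* Semi-affine variational inequality, linear complementarity problem, stability, degree, continuation, extended formulation.

## 1. Introduction

Given a nonempty closed convex set $\Delta\subset R^n$, a matrix $M\in R^{n\times n}$ and a vector $q\in R^n$, the *semi-affine variational inequality* $\mathrm{VI}(M,q,\Delta)$ asks for a point $x\in\Delta$ with

$$\langle Mx+q,\,y-x\rangle\ge 0\quad\forall y\in\Delta. \tag{1.1}$$

We write $\mathrm{Sol}(M,q,\Delta)$ for its solution set. For a cone $\Delta$ this is the generalized linear complementarity problem. We call the problem *stably solvable* if $\mathrm{Sol}(M',q',\Delta)\neq\emptyset$ for all $(M',q')$ near $(M,q)$.

Robinson [14] showed that, for a positive semidefinite matrix and a polyhedral set, stability amounts to the solution set being nonempty and bounded. Tam [17] proved the same equivalence when $M$ is copositive plus on the recession cone $0^+\Delta$ and $\langle Mx,x\rangle$ is bounded below on $\Delta$. This answered a question of Gowda and Seidman [6] in $R^n$. The examples in [17] show that its theorem fails when the second hypothesis is dropped or the first is weakened to copositivity. For general matrices, degree theory supplies sufficient conditions (see Gowda and Pang [5], and [3]). We ask in what sense the degree condition is necessary.

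Let $P$ be the metric projection onto $\Delta$ and let $F:\Delta\to R^n$ be continuous. The *normal map* [15] is

$$f(z)=F(Pz)+z-Pz. \tag{1.2}$$

The map $x\mapsto x-F(x)$ is a homeomorphism from the solution set of the variational inequality for $F$ onto $f^{-1}(0)$, with inverse $P$. A bounded open set $U\subset R^n$ is *admissible* if its boundary contains no solution. The zeros of $f$ in $P^{-1}(U)$ then form a compact set, and the *index* of $U$ is the Brouwer degree $\deg(f,P^{-1}(U),0)$.

A *block* is a compact, relatively open subset of the solution set. Its index is that of any admissible $U$ meeting the solution set exactly in this block. The index is additive, and it vanishes if $U$ contains no solution. It is invariant under continuous deformations of $F$ and $P$ that keep $U$ admissible.

A block of nonzero index therefore survives small perturbations. The converse is false, even if all continuous perturbations of $F$ are allowed (Example 3.1). However, a nonzero index has two stronger consequences.

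The first is the continuation principle of Leray and Schauder [9] and Browder [2]: above every small path of data there is a connected branch of solutions.

The second is that stability does not depend on the formulation. An *extension of $\mathrm{VI}(M,q,\Delta)$ by $k$ variables* is a problem $\mathrm{VI}(\hat M,\hat q,\hat\Delta)$ in which $\hat\Delta\subset R^n\times R^k$ is closed and convex, projects onto $\Delta$ and has bounded fibres, and

$$\hat M(x,u)+\hat q=(Mx+q,\,0).$$

The new variables are redundant: $(x,u)\in\hat\Delta$ solves the extension exactly when $x$ solves (1.1). An extension is *stably solvable over $U$* if, for all data near $(\hat M,\hat q)$, the problem on $\hat\Delta$ has a solution $(x,u)$ with $x\in U$.

We prove converses to both consequences. For semialgebraic sets, which include polyhedra and the second-order and semidefinite cones, continuation along paths characterizes nonzero index. If the set also contains no line, so does stability of all extensions by three variables. For arbitrary closed convex sets, extensions by $2n+2$ variables give a counterpart of Tam's theorem for every matrix.

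The closest earlier results concern fixed points and games. O'Neill [10] characterized nonzero index by stability under all continuous perturbations of a fixed point map. For games, Hauk and Hurkens [7] showed that payoff perturbations do not detect the index, although Pahl [11] proved that they do at isolated completely mixed equilibria of corank at most one. Following Kohlberg and Mertens [8], Govindan and Wilson [4] recovered the index by adding redundant strategies, which may change as the perturbation shrinks. Pahl and Pimienta [12] removed this dependence for generic two-player extensive-form games.

The idea of combining Hopf's extension theorem with redundant variables comes from [4], and we use it for Theorem 2.3. The path characterization, and the bound of three variables independent of $n$, need a different argument, based on the cancellation of folds. Our extensions are not polyhedral, and we make no claim about equivalent games.

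Below, $N_\Delta(x)$ is the normal cone of $\Delta$ at $x$, and $f_A$ is the normal map (1.2) for $F(x)=Ax+q$. Norms are Euclidean or the associated operator norms.

## 2. Perturbation results

If $\Delta$ is semialgebraic, the solution set has finitely many connected components, and every bounded component is a block.

**Theorem 2.1.** *Let $\Delta\subset R^n$ be nonempty, closed, convex and semialgebraic. Let $M$ and $q$ be arbitrary, and let $U$ be admissible for $\mathrm{VI}(M,q,\Delta)$. Then* (a) *and* (b) *below are equivalent. If $\Delta$ contains no line, all four properties are equivalent.*

(a) *Some component of $\mathrm{Sol}(M,q,\Delta)$ contained in $U$ has nonzero index.*

(b) *There is $\varepsilon>0$ such that, for every continuous path $(M_\tau,q_\tau)$, $0\le\tau\le1$, staying within $\varepsilon$ of $(M,q)$, the set $\{(x,\tau):x\in U\cap \mathrm{Sol}(M_\tau,q_\tau,\Delta)\}$ has a connected subset meeting both $\tau=0$ and $\tau=1$.*

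(c) *Every extension is stably solvable over $U$.*

(d) *Every extension by three variables is stably solvable over $U$.*

**Theorem 2.2.** *Let $\Delta\subset R^n$ be nonempty, closed, convex and semialgebraic, and contain no line. Suppose that $\mathrm{Sol}(M,0,0^+\Delta)=\{0\}$. Then, for each $q$, the following are equivalent:*

(a) *Some component of $\mathrm{Sol}(M,q,\Delta)$ has nonzero index.*

(b) *Every extension is stably solvable.*

(c) *Every extension by three variables is stably solvable.*

**Theorem 2.3.** *Let $\Delta\subset R^n$ be any nonempty closed convex set, and let $M$ and $q$ be arbitrary. Then the following are equivalent:*

(a) *$\mathrm{Sol}(M,q,\Delta)$ contains a block of nonzero index.*

(b) *Every extension is stably solvable.*

(c) *For every nonempty compact convex set $K\subset R^{2n+2}$, the extension to $\Delta\times K$ is stably solvable.*

**Remark 2.1.** The hypotheses of [17, Theorem 2.3] pass to every extension, as do nonemptiness and boundedness of the solution set. Under those hypotheses, property (a) of our Theorem 2.3 therefore reduces to the solution set being nonempty and bounded.

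**Remark 2.2.** When (a) fails in Theorem 2.1, the proof gives a path violating (b) along which only $q$ varies, the matrix being fixed close to $M$. If $\Delta$ contains lines, the whole theorem applies to the intersection of $\Delta$ with a large closed ball, which changes neither the solutions in $U$ nor their indices.

**Remark 2.3.** By Example 3.1, "three" cannot be replaced by "zero" in Theorem 2.1. We do not know whether one or two variables suffice, or whether semialgebraicity can be dropped there.

Besides elementary dimension theory and stratification of semialgebraic sets [1], the proofs use the following results.

- **(T1)** Hardt's theorem [1, Theorem 9.3.2]. The target of a continuous semialgebraic map has a finite semialgebraic partition over each member of which the map is semialgebraically a product projection. This can be done compatibly with finitely many given semialgebraic subsets of the source.
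- **(T2)** Triangulation [1, Theorem 9.2.1]. A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.
- **(T3)** The Yomdin–Gromov lemma (see [13]). For a semialgebraic family of one-dimensional subsets of a cube there is a number $\nu$ such that each member is the union of the images of at most $\nu$ maps of class $C^3$ on $(0,1)$ whose first three derivatives are bounded by $\nu$.
- **(T4)** Continuation [9, 2]. If $U$ has nonzero index and stays admissible along a path of data, then the solutions in $U$ along the path contain a connected set meeting both ends.
- **(T5)** Hopf's theorem (see [16, Chap. 8]). Let $N$ be a connected oriented smooth $n$-manifold with boundary. A continuous map $\partial N\to S^{n-1}$ extends to $N$ if $N$ is compact and the total degree is zero. It always extends if $N$ is noncompact, since then $H^n(N,\partial N;\mathbb Z)=0$.

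We prepare the proofs with four lemmas.

**Lemma 2.1.** *For any nonempty closed convex $\Delta$, if $U$ is admissible and has nonzero index, then every extension is stably solvable over $U$.*

*Proof.* Since its fibres are bounded, $\hat\Delta$ has no recession direction $(0,u)$ with $u\ne0$. Hence the part of $\hat\Delta$ over any bounded set is bounded. Choose an open ball $D\subset R^k$ centred at $0$ that contains all fibres over $\bar U$.

The sets $\hat\Delta_s=\{(x,su):(x,u)\in\hat\Delta\}$, $0\le s\le1$, are closed and convex, and they vary continuously in the Painlevé–Kuratowski sense. So their metric projections vary continuously. Each $\hat\Delta_s$ defines an extension for which $U\times D$ is admissible. At $s=0$ the normal map is $(z,u)\mapsto(f_M(z),u)$. Thus the index of $U\times D$ at $s=1$ equals that of $U$, and it remains nonzero for nearby data. □

The next lemma is the combinatorial core of the paper. A *table* is a triple $(V,\sigma,\phi)$, where $V$ is a finite set, $\sigma\in\{\pm1\}^V$ gives each element a sign, and $\phi$ is a map from $\{\pm1\}^V$ to some set. An isomorphism of tables is a bijection preserving $\sigma$ and $\phi$.

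Write $a\approx b$ if $\phi$ is invariant under exchange of the coordinates $a$ and $b$. This is an equivalence relation on $V$. A pair $e=\{a,b\}$ is *removable* if $a\approx b$ and $\sigma(a)=-\sigma(b)$. The *reduction* by $e$ is the table on $V\setminus e$ obtained by fixing the coordinates $a,b$ at the values $1,-1$, in either order. Removable pairs disjoint from $e$ remain removable, and reductions by disjoint pairs commute.

**Lemma 2.2.** *To every table one can assign a function $\chi:V\to\{-1,0,1\}$ so that:*

(i) *$\chi$ is preserved by isomorphisms and, on the remaining elements, by reductions;*

(ii) *$\chi(a)=\chi(b)$ for every removable pair $\{a,b\}$;*

(iii) *if $\sum_{a\in V}\sigma(a)\chi(a)=0$, then $\phi(\sigma)=\phi(-\sigma)$.*

*Proof.* We define $\chi$ and prove (i) and (ii) by induction on $|V|$. If there is no removable pair, put $\chi=\sigma$.

Suppose that removable pairs exist. If $p\in V$ lies outside some removable pair $e$, let $\chi(p)$ be its value in the reduction by $e$. Any other removable pair $e'$ avoiding $p$ gives the same value. Indeed, if $e\cap e'=\emptyset$, both values equal the value after both reductions. If $e=\{a,b\}$ and $e'=\{a,d\}$, then $b\approx d$ and $\sigma(b)=\sigma(d)$. The transposition of $b$ and $d$ is then an automorphism that fixes $p$ and carries $e$ to $e'$.

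It remains to treat elements lying in every removable pair. If there is just one removable pair, put $\chi=0$ on it. Otherwise there is at most one such element $a$. Its partners have already received values, and these are equal because the partners are exchanged by automorphisms. Give $a$ this common value. Property (i) now holds by construction.

Let $\{a,b\}$ be removable. If $a$ or $b$ lies in every removable pair, (ii) holds by definition. Otherwise some removable pair is disjoint from $\{a,b\}$. For if not, there would be removable pairs $\{a,d\}$ and $\{c,b\}$ with $d\ne b$ and $c\ne a$, and then $\{c,d\}$ would be such a pair. Reducing by it gives (ii) by induction.

For (iii), reduce repeatedly until no removable pair is left. This changes neither $\sum\sigma(a)\chi(a)$ nor the two values $\phi(\pm\sigma)$. At the end $\chi=\sigma$, so the sum is the number of remaining elements. If that number is zero, the final $\phi$ has a single value. □

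Call $z$ a *branch point* of a map if the map is injective on no neighbourhood of $z$.

**Lemma 2.3.** *Let $\Delta$ be semialgebraic. For all $A$ in a dense subset of $R^{n\times n}$:*

(i) *$f_A$ has finite fibres;*

(ii) *the values that $f_A$ takes at two distinct branch points lie in a semialgebraic set of dimension at most $n-2$ (empty if $n=1$).*

*Proof.* We show that each property fails only on a nowhere dense set of matrices.

(i) The map $z\mapsto(Pz,z-Pz)$ identifies $R^n$ with an $n$-dimensional semialgebraic subset of $R^{2n}$, on which $f_A$ becomes $(x,y)\mapsto Ax+y+q$. Let $\Gamma\subset\mathbb C^{2n}$ be its Zariski closure. The points of $\Gamma$ at infinity form a projective variety of dimension $n-1$.

For each such point $[x:y]$, the equation $Ax+y=0$ is either impossible or imposes $n$ independent conditions on $A$. Hence, for $A$ outside a proper algebraic subset, no point at infinity satisfies it. The fibres of $Ax+y$ on $\Gamma$ then have no points at infinity, so they are finite.

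(ii) Partition $R^n$ into finitely many semialgebraic $C^1$ manifolds, called strata, on each of which $P$ is $C^1$. Call $z$ *critical* for $A$ if the derivative at $z$ of $f_A$ along its stratum is not onto $R^n$. By the inverse function theorem, every branch point is critical. Put

$$E=\{(A,z,z'): z\ne z'\text{ are critical for }A,\ f_A(z)=f_A(z')\},$$

and $\pi(A,z,z')=(A,f_A(z))$. Partition $E$ into finitely many semialgebraic $C^1$ manifolds on which $z$ and $z'$ stay in fixed strata.

At a point of one of them, choose nonzero vectors $\lambda,\lambda'$ orthogonal to the ranges of the two derivatives. Every vector $(\dot A,\dot g)$ in the range of $d\pi$ satisfies

$$\langle\lambda,\dot g-\dot A\,Pz\rangle=0,\qquad \langle\lambda',\dot g-\dot A\,Pz'\rangle=0 .$$

Here $Pz\ne Pz'$, since otherwise $f_A(z)=f_A(z')$ would give $z=z'$. The two equations are therefore independent, and $\dim\pi(E)\le n^2+n-2$. So the matrices over which $\pi(E)$ has a fibre of dimension at least $n-1$ form a semialgebraic set of dimension less than $n^2$. □

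**Lemma 2.4.** *In the setting of Theorem 2.1, suppose that* (a) *fails. There is $\kappa>0$ such that, for every small $t>0$, one can find a matrix $A$ and a $C^2$ map $G:R\to R^n$ satisfying*

$$\|A-M\|\le t,\qquad \|G\|,\ \|G'\|,\ \|G''\|\le\kappa t,$$

*with the following property. The set*

$$Y=\{(x,\tau)\in\bar U\times[-2,2]: x\in \mathrm{Sol}(A,q+G(\tau),\Delta)\}$$

*is a disjoint union of compact sets $Y^+$ and $Y^-$, where $Y^+$ contains all points of $Y$ with $\tau\le-\frac12$ and $Y^-$ contains all those with $\tau\ge\frac12$.*

*Proof. Step 1: localization.* Choose $r\ge1$ with $\|x\|\le r$ on $\bar U$. Let $U_0\subset U$ be a finite union of open balls covering the solutions in $U$. We have $\|f_M(z)\|\to\infty$ as $\|z\|\to\infty$ with $Pz\in\bar U$. So there is $t_0>0$ such that $\|f_M(z)\|\ge2t_0$ whenever $Pz\in\bar U\setminus U_0$.

Let $0<t<t_0$, and take $A$ as in Lemma 2.3 with $r\|A-M\|<t$. Let $B$ be the open ball of radius $t$ about $0$. The set

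$$X=\{z:Pz\in\bar U,\ f_A(z)\in\bar B\}=\{z:Pz\in U_0,\ f_A(z)\in\bar B\}$$

is compact and depends semialgebraically on $(A,t)$. The set $W=X\cap f_A^{-1}(B)$ is open in $R^n$ and contains all zeros of $f_M$ over $U$.

Let $O$ be a component of $W$. On $\partial O$ we have $\|f_A\|=t>\|f_A-f_M\|$. The zeros of $f_M$ in $O$ correspond to a union of components of the solution set, each of index zero. Therefore

$$\deg(f_A,O,g)=\deg(f_M,O,0)=0\quad\forall g\in B. \tag{2.1}$$

*Step 2: sheets and folds.* By (T1) and (T2), triangulate $\bar B$, compatibly with its boundary, so that $f_A:X\to\bar B$ is a product projection over each open simplex. The preimage of an open simplex is then a finite disjoint union of *sheets*, each mapped homeomorphically onto it.

The inverse of $f_A$ on a sheet extends continuously to the closed simplex, because its cluster set at a boundary point is a nonempty connected subset of a finite fibre. Thus the closure of a sheet contains exactly one sheet over each face.

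Call the open $n$-simplices *chambers*, and the open $(n-1)$-simplices inside $B$ *walls*. For a chamber $T$, let $V_T$ be the set of sheets over $T$. Let $\sigma(a)=\pm1$ be the local degree of $f_A$ on $a\in V_T$.

Near a point of a sheet over a wall, $W$ consists of half-spaces glued along their boundaries, one for each adjacent sheet over a chamber. Since $W$ is an $n$-manifold, there are exactly two. There are two cases.

- They lie over different chambers. Then $f_A$ is a local homeomorphism at the point, and their signs agree.
- They lie over the same chamber; we call this a *fold*. Then the point is a branch point. Its local degree is zero, since the other chamber is missed, so the two signs are opposite.

By Lemma 2.3(ii), there is at most one fold over each wall. Hence, if $T$ and $T'$ share a wall and $|V_{T'}|\le|V_T|$, adjacency identifies $V_{T'}$ either with $V_T$, or with $V_T$ minus the two sheets of a fold. The identification preserves signs.

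*Step 3: cancellation.* A *state* is a pair $(T,c)$ with $c\in\{\pm1\}^{V_T}$. Two states over adjacent chambers are *neighbours* if they agree on the identified sheets, and the two sheets of the fold, if there is one, have opposite values. Let $\phi_T(c)$ be the class of $(T,c)$ for the equivalence relation generated by neighbours.

In the table $(V_T,\sigma,\phi_T)$, the two sheets of a fold form a removable pair. Indeed, exchanging their values either changes nothing, or relates two neighbours of one state over $T'$. The table of $T'$ is isomorphic to the reduction by this pair. If the wall has no fold, the two tables are isomorphic.

By Lemma 2.2(i) and (ii), $\chi$ takes equal values on any two sheets adjacent along a sheet over a wall. A component $O$ of $W$ stays connected when the sheets of dimension at most $n-2$ are removed. So $\chi$ has a constant value $\chi(O)$ on its sheets over chambers. For any chamber $T$ and $g\in T$, (2.1) gives

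$$\sum_{a\in V_T}\sigma(a)\chi(a)=\sum_O\chi(O)\deg(f_A,O,g)=0 .$$

By Lemma 2.2(iii), a chain of neighbouring states leads from $(T,\sigma)$ to $(T,-\sigma)$. We take one without repeated states.

Let $\gamma:[0,1]\to B$ follow this chain, along straight segments of the triangulation through the barycentres of the successive chambers and walls. If $V_T=\emptyset$, take $\gamma$ constant. The set

$$Z=\{(z,\xi)\in X\times[0,1]:f_A(z)=\gamma(\xi)\}$$

is a finite union of closed arcs, one for each state $(T_i,c_i)$ of the chain and each $a\in V_{T_i}$. Give this arc the value $\sigma(a)c_i(a)$.

Arcs meet only over walls. Two arcs that meet have the same value, by Step 2 and the definition of neighbours. We obtain a continuous function $\zeta:Z\to\{\pm1\}$, equal to $1$ at $\xi=0$ and to $-1$ at $\xi=1$.

*Step 4: uniformity in $t$.* The triangulations in Step 2 can be chosen uniformly. Apply (T1) to the map $(A,t,z)\mapsto(A,t,f_A(z))$, $z\in X$. This partitions the family of balls $\bar B$ and bounds the size of the finite fibres. Apply (T1) again to the projection of this family onto $(A,t)$, compatibly with the partition and the boundary spheres. In each resulting piece, triangulate one ball by (T2) and transport the triangulation to the others.

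Only finitely many simplicial complexes occur, and the number of states is bounded. So the chains have bounded length, and the graphs of the paths $\gamma/t$ belong to finitely many semialgebraic families in a fixed cube.

By (T3), each graph is covered by at most $\nu$ parametrizations, with $\nu$ independent of $(A,t)$. They extend to $C^2$ maps on $[0,1]$. Their first coordinates have closed intervals as images, and the endpoints of these cut $[0,1]$ into at most $2\nu$ pieces.

For each piece, one parametrization runs between the points of the graph over its two ends. Traverse it using a fixed smooth change of parameter that is constant near both ends, and concatenate these traversals on $[-\frac12,\frac12]$. This gives a continuous $\beta:R\to[0,1]$, equal to $0$ for $\tau\le-\frac12$ and to $1$ for $\tau\ge\frac12$, such that $(\gamma\circ\beta)/t$ has $C^2$ norm bounded in terms of $\nu$.

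Put $G=-\gamma\circ\beta$. For $(x,\tau)\in Y$, the point $(x-Ax-q-G(\tau),\beta(\tau))$ lies in $Z$. The value of $\zeta$ at this point defines $Y^+$ and $Y^-$. □

*Proof of Theorem 2.1.* Suppose that (a) holds, and isolate the component by an admissible subset of $U$. Then (b) follows from (T4), and (c) from Lemma 2.1. Clearly (c) implies (d).

If (a) fails, consider the paths $(A,q+G(\tau))$, $-2\le\tau\le2$, of Lemma 2.4. They are arbitrarily close to $(M,q)$. A connected subset of $Y$ lies in $Y^+$ or in $Y^-$, so it cannot meet both ends. Thus (b) fails.

It remains to assume that (a) fails and $\Delta$ contains no line, and to construct one extension violating (d). Its variable $\theta$ will move along the path, $v$ will record whether the solution lies near $Y^+$ or $Y^-$, and $w$ will be an epigraph variable.

*Construction.* Choose $r$ with $\bar U\subset\{\|x\|<r\}$. Let $\omega(x,\tau)$ be smooth, compactly supported in $\{\|x\|<r\}\times(-4,4)$, and equal to $1$ near $\bar U\times[-2,2]$. For $j\ge1$ put

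$$\rho_j=2^{-j},\qquad a_j=\rho_j/20,\qquad I_j=[\rho_j-4a_j,\ \rho_j+4a_j].$$

These intervals are disjoint and lie in $(0,1)$.

For a number $t_j\le\rho_j$ to be chosen, take $A_j$, $G_j$ and $Y_j^\pm$ from Lemma 2.4. Let $s_j$ be a smooth function on $R^n\times R$, positive on $Y_j^+$ and negative on $Y_j^-$. The solution map has a closed graph, so by compactness there is $\delta_j>0$ with the following property. If $(x,\tau)\in\bar U\times[-2,2]$, $\|e\|\le\delta_j$ and $x\in \mathrm{Sol}(A_j,q+G_j(\tau)+e,\Delta)$, then

$$s_j(x,\tau)\neq0,\qquad s_j(x,\tau)>0\ \text{ if }\tau\le-\tfrac12,\qquad s_j(x,\tau)<0\ \text{ if }\tau\ge\tfrac12. \tag{2.2}$$

On $R^n\times R\times[-1,1]$ define

$$\psi_j(x,\theta,v)=\rho_j^{-1}\,\omega(x,\tau)\big(\langle G_j(\tau),x\rangle-\eta_j\,v\,s_j(x,\tau)\big),\qquad \tau=\frac{\theta-\rho_j}{a_j}.$$

The constant $\kappa$ does not depend on $t$. So we can choose first $t_j$, and then $\eta_j>0$, so small that $\psi_j$, its gradient and its Hessian are bounded in norm by $2^{-j}/10$. We also require $\eta_j\|\nabla_xs_j\|\le\delta_j$ on $\bar U\times[-2,2]$. Then $\psi=\sum_j\psi_j$ is $C^2$, its gradient and Hessian have norm at most $1/10$, and $\psi=\psi_j$ for $\theta\in I_j$.

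Let $h(x)=\|x\|^2/2$ for $\|x\|\le r$, and $h(x)=r\|x\|-r^2/2$ otherwise. The function

$$\Phi(x,\theta,v)=h(x)+\tfrac12\theta^2+\tfrac12v^2+\psi(x,\theta,v)$$

is $C^1$ and locally convex, hence convex.

Since $\Delta$ contains no line, some linear function exceeds $r$ on all unit vectors of $0^+\Delta$. Adding a constant gives an affine function $L$ with $L(x)\ge r\|x\|+2$ on $\Delta$. Thus $L\ge\Phi$ on $Q=\Delta\times[0,1]\times[-1,1]$, and

$$\hat\Delta=\{(x,\theta,v,w):(x,\theta,v)\in Q,\ \Phi(x,\theta,v)\le w\le L(x)\}$$

defines an extension by three variables. The coefficients of the affine maps

$$F_j(x,\theta,v,w)=\big(A_jx+q-\rho_jx,\ \ -\rho_j(\rho_j+a_jv),\ \ -\rho_jv,\ \ \rho_j\big)$$

converge to $(\hat M,\hat q)$.

*Absence of solutions over $U$.* Suppose that $(x,\theta,v,w)$ solves the problem for $F_j$ on $\hat\Delta$. The last component of $F_j$ is positive, so $w=\Phi(x,\theta,v)$. Moreover, $(x,\theta,v)$ minimizes over $Q$ the sum of $\rho_j\Phi$ and the linear function given by the other components of $F_j$ at the solution. The optimality conditions are

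$$0\in A_jx+q+\rho_j\big(\nabla h(x)-x+\nabla_x\psi\big)+N_\Delta(x), \tag{2.3}$$

$$0\in\theta-\rho_j-a_jv+\partial_\theta\psi+N_{[0,1]}(\theta), \tag{2.4}$$

$$0\in\partial_v\psi+N_{[-1,1]}(v). \tag{2.5}$$

The derivative $\partial_\theta\psi$ vanishes at the ends of $I_j$, so $|\partial_\theta\psi|\le4a_j/10$ on $I_j$. For fixed $x$ and $v$, the function in (2.4) is strictly increasing in $\theta$. It is negative at $\rho_j+a_j(v-\frac12)$ and positive at $\rho_j+a_j(v+\frac12)$. Hence $\tau=(\theta-\rho_j)/a_j$ satisfies $|\tau-v|<\frac12$.

Now suppose that $x\in U$. Then $\nabla h(x)=x$, and (2.3) becomes

$$x\in \mathrm{Sol}\big(A_j,\ q+G_j(\tau)-\eta_jv\nabla_xs_j(x,\tau),\ \Delta\big).$$

So (2.2) applies, and $s_j(x,\tau)\ne0$. Also $\partial_v\psi=-\eta_js_j(x,\tau)/\rho_j$.

If $s_j(x,\tau)>0$, then (2.5) gives $v=1$, so $\tau>\frac12$, contrary to (2.2). If $s_j(x,\tau)<0$, then $v=-1$ and $\tau<-\frac12$, again contrary to (2.2). Therefore none of the problems for $F_j$ has a solution over $U$, and (d) fails. □

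*Proof of Theorem 2.2.* First, if $(M_j,q_j)\to(M,q)$ and $x_j\in \mathrm{Sol}(M_j,q_j,\Delta)$, then $(x_j)$ is bounded. Otherwise, along a subsequence, $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d\in0^+\Delta\setminus\{0\}$.

Testing the inequality with $y=x_j+d'$, where $d'\in0^+\Delta$, gives $\langle Md,d'\rangle\ge0$ in the limit. Testing it with a fixed $y$ and dividing by $\|x_j\|^2$ gives $\langle Md,d\rangle\le0$. So $d\in \mathrm{Sol}(M,0,0^+\Delta)$, a contradiction. In particular, $\mathrm{Sol}(M,q,\Delta)$ lies in an open ball $U$.

Lemma 2.1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. If (a) fails, take $\hat\Delta$ and $F_j$ from the preceding proof. Suppose that infinitely many of these problems have solutions, with first components $x_j$. By (2.3),

$$x_j\in \mathrm{Sol}(A_j-\rho_jI,\ q+e_j,\ \Delta),\qquad \|e_j\|\le\rho_j(r+1).$$

A subsequence then converges to a point of $\mathrm{Sol}(M,q,\Delta)\subset U$. This is impossible, because no $x_j$ lies in $U$. So (c) fails. □

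*Proof of Theorem 2.3.* By Lemma 2.1, only (c) ⇒ (a) needs proof. Suppose that every block has index zero, and write $f=f_M$.

Given $t>0$, choose a smooth function $\mu$ on $R^n$ that differs from $\|f\|$ by less than $t/4$, and a regular value $\alpha\in(t/4,t/2)$ of $\mu$. The manifold $N=\{\mu\le\alpha\}$ contains $f^{-1}(0)$ in its interior. The zeros in a compact component of $N$ correspond to a block, so $f$ has degree zero there.

By (T5), the map $f/\|f\|$ on $\partial N$ extends to a continuous map $\ell:N\to S^{n-1}$. Replace $f$ on $N$ by $(\|f\|+\alpha-\mu)\ell$. The resulting map is continuous, has no zero, and differs from $f$ by at most $2t$. Thus there are continuous maps $g_j:R^n\to R^n$ with

$$\|g_j(z)\|\le2^{-j},\qquad f(z)+g_j(z)\ne0\quad\forall z\in R^n. \tag{2.6}$$

Put $p(z,j)=(z,j,1)/\|(z,j,1)\|\in R^{n+2}$. Let $K\subset R^{n+2}\times R^n$ be the closed convex hull of the bounded set

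$$S=\{(p(z,j),\,2^jg_j(z)):z\in R^n,\ j=1,2,\dots\}.$$

The functional $(a,b)\mapsto\langle(z,j,1),a\rangle$ has the unique maximizer $(p(z,j),2^jg_j(z))$ on $K$. Indeed, a maximizer in $\bar S$ must have $a=p(z,j)$. Convergence of $p(z_i,j_i)$ to this point forces $(z_i,j_i)\to(z,j)$, so $b=2^jg_j(z)$. The claim follows because $K$ is the convex hull of $\bar S$.

On $\Delta\times K$ consider the affine maps

$$(x,a,b)\mapsto\big(Mx+q+2^{-j}b,\ \ -2^{-j}(z,j,1),\ \ 0\big),\qquad z=x-Mx-q-2^{-j}b.$$

Their coefficients converge to $(\hat M,\hat q)$. At a solution, the inequality in $x$ gives $x=Pz$, so $f(z)+2^{-j}b=0$. The inequality in $(a,b)$ gives $2^{-j}b=g_j(z)$. This contradicts (2.6). So all these problems are unsolvable, and (c) fails. □

## 3. Examples

Our first example shows that stability of the original formulation does not detect the index, even when nonlinear perturbations are allowed.

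**Example 3.1.** Let $\Delta=R^7_+$, with points $x=(r,y,y')\in R\times R^3\times R^3$. Put $\ell(y)=2y_1+2y_2-3y_3$, $\mathbf 1=(1,1,1)$, and

$$Mx+q=\big(\ell(y)+\ell(y'),\ \ (r-1)\mathbf 1-y,\ \ (3-r)\mathbf 1-y'\big).$$

Let $U$ be given by $\frac12<r<\frac72$ and $|y_i|,|y_i'|<\frac12$.

A solution in $\bar U$ has $1\le r\le3$, $y=(r-1)\mathbf 1_I$ and $y'=(3-r)\mathbf 1_J$, where $\mathbf 1_I$ and $\mathbf 1_J$ are indicator vectors of subsets of $\{1,2,3\}$. At least one of $I,J$ is empty. Since $\ell(\mathbf 1_I)\ne0$ for $I\ne\emptyset$, the first equation forces $y=y'=0$. So $U$ is admissible and isolates the component $C=[1,3]\times\{0\}$.

Add a small $\eta>0$ to the first coordinate of $q$. There are then three solutions in $U$ near $r=1$, corresponding to the sets $I=\{3\},\{1,3\},\{2,3\}$, for which $\ell(\mathbf 1_I)<0$.

These solutions are strictly complementary. The index of each is the sign of the principal minor of $M$ on its support, which is $(-1)^{|I|}\ell(\mathbf 1_I)$. Their indices are therefore $1,-1,-1$. The three corresponding solutions near $r=3$ have the opposite indices, and there are no others in $U$. Hence $C$ has index zero.

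The same computation on $\Delta^-=\Delta\cap\{r\le2\}$ shows that $U$ is admissible there, with index $-1$.

Let $F$ be continuous and sufficiently close to $Mx+q$, uniformly on $\bar U\cap\Delta$. Suppose that its variational inequality on $\Delta$ has no solution in $U$. Then a solution on $\Delta^-$ in $U$ must have $r=2$. There the last six components of $F$ are positive, so the solution is the vertex $(2,0,0)$.

If this vertex is a solution on $\Delta^-$, the first component of $F$ at it is negative, since otherwise it would solve the problem on $\Delta$. The normal map is then a translation near its zero. So the index of $U$ on $\Delta^-$ is $0$ or $1$, whereas it must be $-1$.

Thus $C$ survives every small continuous perturbation. By Theorem 2.1, it nevertheless fails continuation along some arbitrarily small paths of data, and it is unstable in some extension by three variables.

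The next example shows why Theorem 2.3 is stated in terms of blocks.

**Example 3.2.** Let $\Delta=R^2_+$ and $Mx+q=(1-x_1,\,1-x_1)$. The solution set is the union of $\{0\}$ and the ray $\{1\}\times R_+$. The block $\{0\}$ has index $1$, so every extension is stably solvable although the solution set is unbounded.

By contrast, the solution set in [17, Example 3.3] is a single ray, which contains no nonempty block. In [17, Example 3.2] it is a single point, whose index is zero because arbitrarily close problems are unsolvable. In both cases the feasibility condition of [17] holds, while condition (a) of Theorem 2.3 fails.
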